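# Stock correlation sub-network under pure noise: spurious cliques and hierarchies among the hubs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stock network; Degree centrality; Online portfolio; Random geometric graph; Spherical spin glass

## Abstract

The distributed mean reversion strategy links two stocks when their sample correlation over $w$ periods is positive, and keeps the $n$ stocks of highest degree among $m$. We determine what this procedure returns when the relative prices are independent Gaussian noise, $n\ge2$ is fixed, $w\ge3$ and $m\to\infty$. The selected stocks form a complete graph with probability tending to one if and only if $w=o(\ln^2m)$. Their correlations tend to $1$ when $w=o(\ln m)$. When $\ln m/w\to\alpha\in(0,\infty)$, each correlation has an explicit limit law, with a phase transition at $\alpha_c\approx1.696$. Up to $\alpha_c$, the limit is a positive constant. Above $\alpha_c$, it is random, its support starts at exactly $1/\sqrt2$, and the selected stocks form a random ultrametric hierarchy.

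## 1. Introduction

Correlation networks are widely used to summarize a market. Two of their features receive particular attention in portfolio selection: the central stocks (Peralta & Zareei, 2016) and the hierarchy among stocks (Mantegna, 1999).

Zhong et al. (2024) brought such networks into online portfolio selection. In each period, their distributed mean reversion (DMR) strategy computes Pearson correlations over a short window and deletes the nonpositive ones. It then keeps the $n$ stocks of highest degree, which we call the *hubs*. The correlations among the hubs become the communication weights of $n$ trading machines.

The same window is used to select the hubs and to measure their correlations. We therefore ask what the hub sub-network looks like when the stocks are in fact independent. This raises three problems: (1) whether the hubs are linked to each other, (2) how strongly they appear to be correlated, and (3) how long the window must be for the effect to disappear.

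We solve these problems for independent Gaussian relative prices, a fixed number of hubs and $m\to\infty$ stocks. The answer covers every growth rate of the window length $w\ge3$.

1. If $w=o(\ln m)$, the hub correlations tend to $1$ (Theorem 4.1).
2. If $\ln m/w\to\alpha\in(0,\infty)$, each hub correlation converges in law to the Parisi measure of a spherical spin glass, which we compute in closed form. This measure is a single atom exactly when $\alpha\le\alpha_c$ (Theorem 4.2).
3. If $\ln m\ll w\ll\ln^2m$, the hub correlations are asymptotic to $4\ln m/(\pi w)$. If $w\sim c\ln^2m$, the edges between hubs become independent with probability $\Phi(4/(\pi\sqrt c))$, where $\Phi$ is the standard normal distribution function (Theorem 4.3 and Corollary 4.1).

Section 2 gives the notation and the results we quote. Section 3 reviews related work. Section 4 contains the model and the theorems. Section 5 applies them to the trading machines, and Section 6 concludes. The lemmas are proved in Appendix A.

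## 2. Preliminaries

Put $d=w-1$, and let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^d$. Limits are taken as $m\to\infty$, and "w.h.p." means with probability tending to one. The constant $C$ may change from line to line.

For $p\ge1$, let $Y_p$ be independent centered Gaussian fields on the sphere with covariance $(u\cdot u')^p$. In particular, $Y_1(u)=g\cdot u$ for a standard Gaussian vector $g$. A field has *kernel* $\kappa$ if its covariance is $\kappa(u\cdot u')$. We will use

$$\xi(r)=\frac2\pi\arcsin r=\sum_{p\text{ odd}}c_pr^p,\qquad Y=\sum_{p\text{ odd}}\sqrt{c_p}\,Y_p. \tag{1}$$

Here $c_p>0$, $c_1=2/\pi$ and $\sum c_p=1$. The field $Y$ has kernel $\xi$, and we take a continuous version.

For a probability measure $\mu$ with compact support in $[0,1)$, write $G(r)=\mu([0,r])$, $\hat G(r)=\int_r^1G$ and

$$\mathcal P_\kappa(\mu)=\frac12\int_0^1\Big(\kappa'(r)G(r)+\frac1{\hat G(r)}-\frac1{1-r}\Big)dr .$$

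We quote three results.

**Free energy** (Crisanti & Sommers, 1992; proved by Talagrand, 2006, and Chen, 2013). Let $X$ be a centered Gaussian field whose kernel $\kappa$ is a polynomial with nonnegative coefficients and $\kappa(0)=0$. As $d\to\infty$,

$$\frac1d\ln\int e^{\sqrt dX}d\sigma\to\mathcal F(\kappa):=\inf_\mu\mathcal P_\kappa(\mu) \tag{2}$$

in mean and in probability. The linear term of $\kappa$ acts as the external field. The formula extends to summable nonnegative coefficients. Indeed, deleting terms of total weight $\delta$ changes $\mathcal P_\kappa$ and the mean of the left side by at most $\delta/2$, and Gaussian concentration still applies.

**Ultrametricity** (Panchenko, 2013, with the Dovbysh–Sudakov representation). Let $(Q_{ll'})_{l,l'\ge1}$ be a jointly exchangeable, positive semidefinite random array with unit diagonal. Suppose that it satisfies the Ghirlanda–Guerra identities: for every $N$,

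$$\text{given }(Q_{ll'})_{l,l'\le N},\qquad Q_{1,N+1}\sim\frac1N\Big(\zeta+\sum_{l=2}^N\delta_{Q_{1l}}\Big), \tag{3}$$

where $\zeta$ is the law of $Q_{12}$. Then $Q_{23}\ge\min\{Q_{12},Q_{13}\}$ almost surely.

**Random partitions** (Pitman, 2006, Chapters 2–3). If exchangeable partitions of $\mathbb N$ converge in law, then their ranked class frequencies converge in finite-dimensional distributions. In the *restaurant process* with parameter $1/2$, element $N+1$ joins a given class of size $j$ with probability $(j-\frac12)/N$, and otherwise starts a new class. Its ranked frequencies are almost surely positive and distinct.

## 3. Literature review and related work

### 3.1. Noise in correlation networks

Correlation networks are known to show excess clustering without any underlying structure (Zalesky et al., 2012). Hansen (2026) studied thresholded networks under the uniform law on correlation matrices. Hero and Rajaratnam (2012) derived Poisson-type limits for false hubs when the threshold is high and the network is sparse. Radovanović et al. (2010) observed that hubs of nearest-neighbor graphs tend to lie near the data mean, and a similar mechanism drives Theorem 4.3. These works do not give the correlations among the highest-degree nodes of a dense network.

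### 3.2. Random geometric graphs

Under independence, the network is a random geometric graph on the sphere with edge density $1/2$. Devroye et al. (2011) showed that its clique number is close to that of the Erdős–Rényi graph once $d\gg\ln^3m$. Bubeck et al. (2016) showed that the two graphs become indistinguishable when $d\gg m^3$, and that this order is sharp. For the subgraph induced by the hubs, we obtain the sharp order $\ln^2m$ and limit laws at and below it. To our knowledge, no such limit laws were known.

### 3.3. Spherical spin glasses

Jagannath and Tobasco (2018) described the possible forms of the minimizer in (2), and our candidate has one of these forms. Auffinger and Chen (2018) studied distances between near-maximizers for even kernels. Ben Arous et al. (2008) studied energies on random subsets of configurations. In our problem the kernel is odd and singular at $1$, the same points generate and sample the field, and we need the law at exact ranks.

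We borrow four techniques:

- Lindeberg replacement (Chatterjee, 2006).
- The derivation of (3) from differentiability of the free energy (Panchenko, 2010).
- The separation of weights from overlaps (Bolthausen & Sznitman, 1998).
- Latała's interpolation argument (Talagrand, 2011, Section 1.4).

## 4. Model setup

### 4.1. The hub sub-network

**Assumption 4.1.** The relative prices $x_i(t)\sim N(1,\sigma_i^2)$, with $\sigma_i>0$, are independent across stocks and periods. The number $n\ge2$ is fixed, and $w=w(m)\ge3$.

This is the Gaussian model of Zhong et al. (2024) with their rolling covariance replaced by a constant diagonal one.

Center and normalize the $w$ observations of stock $i$ to obtain a unit vector $u_i\in\mathbf 1^\perp\cong\mathbb R^d$. The $u_i$ are independent with law $\sigma$, and the Pearson correlations are $R_{ij}=u_i\cdot u_j$. The degree of stock $i$ is $DC_i=\#\{j\ne i:R_{ij}>0\}$.

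Let $v_1,\dots,v_n$ be the stocks of highest degree, in decreasing order, with ties broken arbitrarily. The hub correlations are $\rho_{ab}=R_{v_av_b}$. The sub-network contains the edge $\{a,b\}$ when $\rho_{ab}>0$. The normalized degree is

$$h_i=\frac{2DC_i-m+2}{\sqrt m}=\frac1{\sqrt m}\sum_{j=1}^m\operatorname{sgn}R_{ij}.$$

### 4.2. Reduction to a Gaussian field

Take $Y$ independent of the points, and put $\mathbf Y=(Y(u_i))_{i\le m}$. For a tuple $I=(i_1,\dots,i_N)$ of stocks, let $Q_I$ be the array $Q_{ll'}=R_{i_li_{l'}}$. Almost surely, $Q_{ll'}=1$ only if $i_l=i_{l'}$.

**Lemma 4.1.** *Fix $N$, and let $0<\lambda\le\ln^3m$. Let $f$ and $V$ be measurable functions of an $N\times N$ array, possibly depending on $m$. Suppose that $|f|\le1$, that $V$ takes values in $[-\infty,\infty)$, and that $V$ is finite at the all-ones array. For $y\in\mathbb R^m$, let $\Psi(y)$ be the average of $f(Q_I)$ with weights proportional to $\exp(\lambda\sum_ly_{i_l}+V(Q_I))$. Then $\mathbb E\Psi(h)-\mathbb E\Psi(\mathbf Y)\to0$.*

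When $V=0$, the $i_l$ are independent draws with probabilities proportional to $e^{\lambda y_i}$. We call them *replicas* and write $\langle\cdot\rangle$ for their average. They define a partition in which $l$ and $l'$ share a class if $i_l=i_{l'}$.

**Lemma 4.2.** *Suppose that, for $y=h$, the replica partition converges in law to the restaurant process. Then the $n$ stocks drawn most often among $N$ replicas are $v_1,\dots,v_n$, in this order, with probability tending to one as $m\to\infty$ and then $N\to\infty$.*

Next we define the limit laws. Put $q_0=1/\sqrt2$. For $0<q<1$, let $M(q)=\min\{q,(1-q^2)/q\}$ and

$$\beta(q)^2=\frac{\pi M(q)\sqrt{1-q^2}}{2(1-q)^2},\qquad
\Lambda(q)=\frac{M(q)}2\left(\frac{\sqrt{1-q^2}\arccos q}{(1-q)^2}-\frac1{1-q}\right)-\frac{\ln(1-q)}2 .$$

Let $\varphi=(\xi'')^{-1/2}$, so that

$$-\varphi'(r)=\sqrt{\frac\pi2}\;\frac{1+2r^2}{2r^{3/2}(1-r^2)^{1/4}} .$$

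For $q\le q_0$, set $\mu_q=\delta_q$. For $q>q_0$, let $\mu_q$ be the probability measure on $[q_0,q]$ with

$$\mu_q([0,r])=-\varphi'(r)/\beta(q),\qquad q_0\le r<q. \tag{4}$$

It has an atom at each endpoint and a positive density between them.

**Lemma 4.3.** *Let $F(\beta)=\mathcal F(\beta^2\xi)$, and take $\beta=\beta(q)$.*

*(i) The map $q\mapsto\beta(q)$ is an increasing bijection from $(0,1)$ to $(0,\infty)$, and $F(\beta)=\mathcal P_{\beta^2\xi}(\mu_q)$.*

*(ii) $F$ is differentiable and $\beta F'(\beta)-F(\beta)=\Lambda(q)$. The map $\Lambda$ is an increasing bijection from $(0,1)$ to $(0,\infty)$.*

*(iii) If $d\to\infty$ and $\liminf\ln m/d\ge\Lambda(q)$, then $\max_iY(u_i)\ge(F'(\beta)-o_P(1))\sqrt d$.*

The critical value is

$$\alpha_c=\Lambda(q_0)=\frac{(3+2\sqrt2)\pi}8-\frac{1+\sqrt2}2+\frac{\ln(2+\sqrt2)}2\approx1.696 .$$

### 4.3. Convergence analysis

We treat short, logarithmic and long windows in turn.

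**Theorem 4.1.** *Under Assumption 4.1, if $w=o(\ln m)$, then $\rho_{ab}\to1$ in probability for all $a,b\le n$.*

**Proof.** Passing to subsequences, we may assume that $d$ is constant or $d\to\infty$. Let $*$ denote the index that maximizes $Y(u_i)$.

*Step 1: the margin of the maximizer.* Let $X$ be a nonempty subseries of $Y$ in (1), with kernel $k$ and variance $v=k(1)$. Define

$$\Gamma=\min_{j\ne*}\frac{Y(u_*)-Y(u_j)}{1-k(R_{*j})/v}.$$

Condition on the points. For each $i$, the residuals $Y(u_j)-X(u_i)k(R_{ij})/v$ are independent of $X(u_i)$. There is a function $T_i$ of these residuals such that $*=i$ exactly when $X(u_i)>T_i$, and in that case $\Gamma=X(u_i)-T_i$.

A variable $Z\sim N(0,v)$ satisfies $P(Z>y+\delta)\le e^{-\delta y/v}P(Z>y)$. Its hazard rate at $y$ is at most $y_+/v+v^{-1/2}$. Apply these facts given $T_i$ and sum over $i$. For $A,\delta>0$, this gives

$$P(\Gamma>\delta,\ X(u_*)>A)\le e^{-\delta(A-\delta)/v}, \tag{5}$$

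$$P(\Gamma\le\delta,\ X(u_*)\le A)\le\delta\big((A+\delta)/v+v^{-1/2}\big). \tag{6}$$

*Step 2: distant points cannot both be near the maximum.* Use (6) with $X=\sqrt{c_1}Y_1$, $A=\sqrt{d/\eta}$ and $\delta=\eta/\sqrt d$, where $0<\eta<1$. Since $P(|g|>A)\le\eta$, with probability at least $1-C\sqrt\eta$ we have

$$Y(u_*)-Y(u_j)\ge\eta(1-R_{*j})/\sqrt d\quad\text{for all }j.$$

Also $(1-R_{*i})+(1-R_{*j})\ge(1-R_{ij})/2$. On this event, therefore,

$$2Y(u_*)-Y(u_i)-Y(u_j)\ge\frac{\eta\varepsilon}{2\sqrt d}\quad\text{whenever }R_{ij}\le1-\varepsilon. \tag{7}$$

*Step 3: the $n$ largest entries of $\mathbf Y$ differ by $o_P(d^{-1/2})$.* For constant $d$, this holds because $Y$ is continuous and the points become dense.

Let $d\to\infty$ and fix $K>0$. Take $X=\sum_{p>P}\sqrt{c_p}Y_p$. Since $k(r)/v\le r^P$ and $|\varphi'(r)|\to\infty$ as $r\to1$, we can fix $P$ with $\int_{q_0}^1k'|\varphi'|>6Kv$. For $q$ close to $1$ and $\beta=\beta(q)$, Lemma 4.3(i) and (4) give

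$$\mathcal F(\beta^2(\xi-k))\le\mathcal P_{\beta^2(\xi-k)}(\mu_q)\le F(\beta)-3Kv\beta .$$

The polynomial field $Y-X$ has Lipschitz constant $O(\sqrt d)$ w.h.p., by the usual net bound for Gaussian tensors. It thus stays within $Kv\sqrt d$ of its maximum on a cap of measure at least $e^{-C'd}$, where $C'$ does not depend on $\beta$. By (2),

$$d^{-1/2}\sup(Y-X)\le F(\beta)/\beta-2Kv+C'/\beta+o_P(1).$$

Lemma 4.3(ii) and (iii) give $d^{-1/2}Y(u_*)\ge F(\beta)/\beta-o_P(1)$. Taking $\beta$ large, we obtain $X(u_*)>Kv\sqrt d$ w.h.p.

Now (5) yields $P(\Gamma>\eta/\sqrt d)\le e^{-K\eta}+o(1)$. The gap between the two largest entries is at most $2\Gamma$. As $K$ is arbitrary, this gap is $o_P(d^{-1/2})$.

The same holds for the first $\lfloor m/2\rfloor$ points. The entries of ranks $j$ and $j+1$ are the two largest in that half with probability tending to $2^{-j-1}$, independently of the ordered values. Hence the $j$th gap is also $o_P(d^{-1/2})$ for every fixed $j$.

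*Step 4: transfer to the degrees.* Let $\mathcal C$ be a set of nonconstant $N$-tuples defined by a condition on $Q_I$. Put

$$\Delta_{\mathcal C}(y)=N\max_iy_i-\max_{I\in\mathcal C}\sum_ly_{i_l}.$$

Let $\lambda=\sqrt d\ln^2m$ and $\delta=\eta'/\sqrt d$, with $\eta'>0$ fixed. In Lemma 4.1, take $V=0$ on $\mathcal C$, $V=-\lambda\delta$ on constant tuples, and $V=-\infty$ elsewhere. Let $f$ indicate the constant tuples.

Then $\Psi=1-o(1)$ if $\Delta_{\mathcal C}\ge2\delta$, and $\Psi=o(1)$ if $\Delta_{\mathcal C}\le\delta/2$. Hence

$$P(\Delta_{\mathcal C}(h)\ge2\delta)\le P(\Delta_{\mathcal C}(\mathbf Y)>\delta/2)+o(1),$$

and likewise with $h$ and $\mathbf Y$ exchanged.

Let $\mathcal C_1$ consist of the $n$-tuples of distinct stocks, and $\mathcal C_2$ of the pairs with $R_{ij}\le1-\varepsilon$. Step 3 gives $\sqrt d\,\Delta_{\mathcal C_1}(h)\to0$ in probability. By (7), $\sqrt d\,\Delta_{\mathcal C_2}(h)$ is bounded away from zero in probability. If some $\rho_{ab}\le1-\varepsilon$, then $\Delta_{\mathcal C_2}(h)\le\Delta_{\mathcal C_1}(h)$, and this has probability $o(1)$. ∎

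With a short window, independent hubs thus look like copies of one stock. A logarithmic window gives nontrivial limits.

**Theorem 4.2.** *Under Assumption 4.1, suppose that $\ln m/w\to\alpha\in(0,\infty)$, and let $q=\Lambda^{-1}(\alpha)$. For distinct $a,b,c\le n$:*

*(i) $\rho_{ab}$ converges in law to $\mu_q$.*

*(ii) $(\rho_{ab},\rho_{ac})$ converges in law to the equal mixture of $\mu_q\otimes\mu_q$ and the law of $(U,U)$, where $U\sim\mu_q$.*

*(iii) $\rho_{bc}\ge\min\{\rho_{ab},\rho_{ac}\}-o_P(1)$.*

**Proof.** Write $\mu=\mu_q$ and $\beta=\beta(q)$. Draw replicas with $\lambda=2\beta\sqrt d$, first from $\mathbf Y$.

*Step 1: each component concentrates.* Fix an odd $p$. Put $b_p=1-\int r^pd\mu$ and

$$Z(s)=\sum_i\exp\big(\sqrt d\,(2\beta Y+sY_p)(u_i)\big).$$

We have $Z(s)^{1/2}\le\sum_i\exp(\sqrt d(\beta Y+sY_p/2)(u_i))$. The field $\beta Y+sY_p/2$ has kernel $\beta^2\xi+(\beta\sqrt{c_p}s+s^2/4)r^p$. Apply Markov's inequality given the field, and then (2) with the trial measure $\mu$. This yields

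$$d^{-1}\ln Z(s)\le2\alpha+2F(\beta)+\beta\sqrt{c_p}\,b_ps+s^2/4+o_P(1).$$

By Lemma 4.3,

$$d^{-1}\ln Z(0)\ge2\beta F'(\beta)-o_P(1)=2\alpha+2F(\beta)-o_P(1).$$

Chernoff's bound applied to $Z(s)/Z(0)$, with both signs of $s$, shows that

$$d^{-1/2}Y_p(u_{i_1})\to\beta\sqrt{c_p}\,b_p$$

in probability. The convergence also holds in mean, since $\mathbb E\max_iY_p(u_i)^2=O(d)$.

*Step 2: the identities (3).* For bounded $f$ depending on the array of $N$ replicas, Gaussian integration by parts gives

$$\mathbb E\langle Y_p(u_{i_1})f\rangle=\lambda\sqrt{c_p}\;\mathbb E\Big\langle f\Big(\sum_{l=1}^NQ_{1l}^p-NQ_{1,N+1}^p\Big)\Big\rangle. \tag{8}$$

Set $\zeta=(\mu+\delta_1)/2$. By Step 1,

$$N\,\mathbb E\langle fQ_{1,N+1}^p\rangle=\mathbb E\langle f\rangle\int r^pd\zeta+\sum_{l=2}^N\mathbb E\langle fQ_{1l}^p\rangle+o(1). \tag{9}$$

By Lemma 4.1, (9) also holds for replicas drawn from $h$, which we use from now on.

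Take a subsequential limit in law of the infinite array $Q$. In the limit, (9) is exact, and $r^p$ may be replaced by any odd continuous function. Put $q_-=\min\{q,q_0\}$. Taking $N=1$ and the function $r/q_-$ clipped to $[-1,1]$ shows that $Q_{12}\ge q_-$ almost surely. Every continuous function on $[q_-,1]$ has an odd continuous extension. Hence (3) holds.

*Step 3: from replicas to hubs.* Since $P(R_{12}>r)\le(1-r^2)^{(d-1)/2}$ for $r\ge0$, there is $\delta>0$ with $\max_{i\ne j}R_{ij}\le1-\delta$ w.h.p. The replica partition therefore converges jointly with $Q$, and its limit is given by the relation $Q_{ll'}=1$.

By (3) and exchangeability, given the whole array of the first $N$ replicas, the next one joins a class of size $j$ with probability $(j-\frac12)/N$. So Lemma 4.2 applies.

In the limit, condition on the partition of $N$ replicas and select any $j$ classes. By exchangeability, we may suppose that replicas $1,\dots,j$ represent them. The later joining probabilities depend on the array only through the partition. Thus the array of these classes has the law of $(Q_{ll'})_{l,l'\le j}$ conditioned on all off-diagonal entries being less than $1$. By Lemma 4.2, this is the limit law for any $j$ hubs.

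For $j=2$ this law is $\mu$, which proves (i). For Borel sets $A,B\subset[0,1)$, (3) gives

$$P(Q_{12}\in A,\ Q_{13}\in B)=\tfrac18\mu(A)\mu(B)+\tfrac14\mu(A\cap B).$$

The part of this event with $Q_{23}=1$ has probability $\frac18\mu(A\cap B)$. Subtracting it and normalizing proves (ii). Ultrametricity gives (iii). None of the three conclusions depends on the subsequence. ∎

For $\alpha\le\alpha_c$, all pairs of hubs have the same limiting correlation $q$. For $\alpha>\alpha_c$, parts (ii) and (iii) show that three hubs form, with positive limiting probability, a close pair and an equidistant outsider. In spin glass terms, replica symmetry is broken.

**Theorem 4.3.** *Under Assumption 4.1, suppose that $w/\ln m\to\infty$, and put $r_m=4\ln m/(\pi d)$.*

*(i) If $w=o(\ln^2m)$, then $\rho_{ab}/r_m\to1$ in probability for $a\ne b$.*

*(ii) If $\liminf w/\ln^2m>0$, then $(\sqrt d(\rho_{ab}-r_m))_{a<b}$ converges in law to independent standard normal variables.*

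**Proof.** Put $\tau=\sqrt{2\ln m}$, $\lambda=2\tau$, $\gamma=\sqrt{2/\pi}$ and $s_i=g\cdot u_i$. Then $r_m=\gamma^2\tau^2/d$. With independent standard normal $z_i$, define for $0\le t\le1$

$$y_i^t=\gamma s_i+\sqrt t\,\big(Y(u_i)-\gamma s_i\big)+\sqrt{(1-t)(1-\gamma^2)}\,z_i .$$

Each $y_i^t$ is standard normal, and $y^1=\mathbf Y$.

Let $\theta=3\sqrt{\ln m/d}$, which tends to $0$. Let $\mathcal A$ be the event that $|R_{ij}|\le\theta$ for all $i\ne j$ and $|s_i|\le\theta|g|$ for all $i$. A union bound gives $P(\mathcal A^c)\le1/m$. Slepian's inequality, applied given the points against variables with common correlation $\theta$, shows that for fixed $\eta>0$ and large $m$,

$$P\big(\max_iy_i^t<(1-\eta)\tau\big)\le2/m. \tag{10}$$

*Step 1: the partition.* Let $t=1$. The indices with $y_i^1<(1-\eta)\tau$ have total unnormalized weight at most $e^{(1-\eta)\tau^2}\sum_ie^{\tau y_i^1}$, whose mean is $e^{(2-\eta)\tau^2}$. By (10), the total weight of all indices is at least $e^{(2-o_P(1))\tau^2}$. Also $\max_iy^1_i\le\tau$ w.h.p. Hence $y^1_{i_1}/\lambda\to1/2$ in probability, and in mean as before.

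Use the analogue of (8) for $Y$, with kernel $\xi$. On $\mathcal A$ we have $\xi(R_{ij})=\mathbf 1\{i=j\}+o(1)$, so the limiting joining probabilities are $(j-\frac12)/N$. By Lemma 4.1, the hypothesis of Lemma 4.2 holds.

*Step 2: the case $t=0$.* Let $B=\{i:|s_i-\gamma\tau|>\eta\tau\}$, where $\eta$ is small. Since $\lambda=2\tau$,

$$\langle\mathbf 1\{i_1\in B\}\rangle^{1/2}\le e^{-\tau\max_iy_i^0}\sum_{i\in B}e^{\tau y_i^0}.$$

The last sum has mean at most $2e^{\tau^2-\eta^2\tau^2/2}$. Using (10) with $\eta^2/4$ in place of $\eta$, we get

$$\mathbb E\langle\mathbf 1\{i_1\in B\}\rangle\le4m^{-\eta^2/2}. \tag{11}$$

Let $\omega_i$ be the normalized projection of $u_i$ on $g^\perp$. Then

$$R_{ij}=\frac{s_is_j}{|g|^2}+\sqrt{\Big(1-\frac{s_i^2}{|g|^2}\Big)\Big(1-\frac{s_j^2}{|g|^2}\Big)}\;\omega_i\cdot\omega_j. \tag{12}$$

Given $g$, all $s_i$ and $z_i$, and the replicas, the $\omega_i$ are independent and uniform. The even moments of $\omega_1\cdot\omega_2$ are at most those of $N(0,1/(d-1))$, so $\mathbb Ee^{d(\omega_1\cdot\omega_2)^2/8}\le\sqrt2$.

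Write $\nu_t(f)=\mathbb E[\mathbf 1_{\mathcal A}\langle f\rangle]$ for replicas drawn from $y^t$, and put

$$W_{ll'}=d(Q_{ll'}-r_m)^2\,\mathbf 1\{i_l\ne i_{l'}\}.$$

If $i_1,i_2\notin B$ and $\big||g|^2/d-1\big|\le\eta$, the first term of (12) is within $C\eta r_m$ of $r_m$. The complementary event has probability $O(m^{-\eta^2/2})$. On its intersection with $\mathcal A$, we still have

$$d\big(s_is_j/|g|^2-r_m\big)^2\le d(\theta^2+r_m)^2=o(\ln m).$$

Consequently, for large $m$ and with $C$ independent of $\eta$,

$$\nu_0(e^{W_{12}/16})\le C\exp(C\eta^2dr_m^2). \tag{13}$$

*Step 3: interpolation.* Put $K_{ll'}=(\xi(Q_{ll'})-\gamma^2Q_{ll'})\mathbf 1\{i_l\ne i_{l'}\}$. Integrating by parts given $g$ and the points, for $f$ depending on $N$ replicas we have

$$\frac{\mathrm d}{\mathrm dt}\nu_t(f)=\lambda^2\nu_t\Big(f\Big[\sum_{l<l'\le N}K_{ll'}-N\sum_{l\le N}K_{l,N+1}+\frac{N(N+1)}2K_{N+1,N+2}\Big]\Big). \tag{14}$$

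Since $|\xi(r)-\gamma^2r|\le|r|^3$, on $\mathcal A$ we have

$$\lambda^2|K_{ll'}|\le2\epsilon(W_{ll'}+dr_m^2),\qquad\epsilon=\lambda^2\theta/d\to0 .$$

Hölder's inequality, applied to each term of the exponential series, gives $\nu_t(e^{aW_{12}}W_{ll'})\le\nu_t(e^{aW_{12}}W_{12})$ for $a\ge0$. For $N=2$, the absolute values of the coefficients in (14) sum to $8$. With $a(t)=\frac1{16}-16\epsilon t$, it follows that

$$\frac{\mathrm d}{\mathrm dt}\nu_t(e^{a(t)W_{12}})\le16\epsilon\,dr_m^2\,\nu_t(e^{a(t)W_{12}}).$$

Together with (13), this gives, for large $m$ and uniformly in $t$,

$$\nu_t(e^{W_{12}/32})\le C\exp(C\eta^2dr_m^2). \tag{15}$$

*Step 4: conclusion.* In case (i), $dr_m^2\to\infty$. By (15) with small $\eta$ and Markov's inequality, the event $\{i_1\ne i_2,\ |Q_{12}-r_m|>\delta r_m\}$ has probability $o(1)$ at $t=1$, for every $\delta>0$. Lemmas 4.1 and 4.2 give the claim.

In case (ii), $dr_m^2=O(1)$. Then (14) and (15) give $\nu_1(f)-\nu_0(f)\to0$ whenever $|f|\le1$. At $t=0$, (11) and (12) show that distinct sampled stocks satisfy

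$$\sqrt d(R_{ij}-r_m)=\sqrt d\,\omega_i\cdot\omega_j+o_P(1).$$

Given the partition, these finitely many variables converge to independent standard normals. This follows from the central limit theorem after writing the $\omega_i$ as normalized Gaussian vectors. Lemmas 4.1 and 4.2 again give the claim. ∎

**Corollary 4.1.** *Under Assumption 4.1, the hub sub-network is complete w.h.p. if and only if $w=o(\ln^2m)$. If $w/\ln^2m\to c\in(0,\infty]$, it converges in law to the Erdős–Rényi graph on $n$ nodes with edge probability $\Phi(4/(\pi\sqrt c))$.*

**Proof.** The second statement follows from Theorem 4.3(ii), and it gives the "only if" part along a subsequence. If $w=o(\ln^2m)$, every subsequence has a further subsequence covered by Theorem 4.1, 4.2 or 4.3(i). In each case, all $\rho_{ab}$ are positive w.h.p. ∎

## 5. Consequences for the trading machines

Let $s_{ab}=\max\{\rho_{ab},0\}$, so that $s_{aa}=1$. Write $S_a=\sum_bs_{ab}$, $\varrho=\max_aS_a$ and $\iota=\sum_a(\varrho-S_a)$. The communication matrix of DMR is

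$$A_{ab}=\frac{s_{ab}}\varrho+\frac{(\varrho-S_a)(\varrho-S_b)}{\varrho\,\iota},$$

where the last term is read as zero if $\iota=0$.

**Proposition 5.1.** *Under Assumption 4.1, suppose that $\ln m/w\to\alpha\in[0,\alpha_c]\cup\{\infty\}$. Let $q=\Lambda^{-1}(\alpha)$, with $q=0$ for $\alpha=0$ and $q=1$ for $\alpha=\infty$. Then, in probability,*

$$A\to\frac{(1-q)I+q\mathbf 1\mathbf 1^T}{1+(n-1)q}.$$

**Proof.** By Theorems 4.1–4.3, $s_{ab}\to q$ for $a\ne b$. The last term of $A_{ab}$ is at most $(\varrho-S_a)/\varrho$, which tends to zero. ∎

The limit has second eigenvalue $(1-q)/(1+(n-1)q)$. The speed at which the machines reach agreement can therefore be set by $\ln m/w$ alone, in a market with no dependence at all. Table 1 evaluates the formulas.

**Table 1.** Limits under independence.

| $\alpha=\lim\ln m/w$ | Hub correlation | Second eigenvalue ($n=10$) |
|---|---|---|
| 0.087 | 0.1 | 0.474 |
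| 0.334 | 0.3 | 0.189 |
| 0.753 | 0.5 | 0.091 |
| 1.696 | 0.707 | 0.040 |
| 2.171 | random on $[0.707,0.9]$ | not covered |
| $\infty$ | 1 | 0 |

## 6. Conclusions

We obtained the limiting correlations among the highest-degree stocks of a zero-threshold correlation network built from independent Gaussian prices. Selection alone makes these stocks a clique when $w=o(\ln^2m)$. It gives them correlations bounded away from zero when $w=O(\ln m)$, and a random hierarchy when $\ln m/w$ has a finite limit above $\alpha_c$. An empirical hub sub-network should be compared with this baseline before it is read as market structure.

The results are asymptotic in $m$ with $n$ fixed, and we have not assessed their accuracy on datasets of a given size. Positive thresholds, a growing number of hubs and markets with a common factor remain open.

## Appendix A. Proofs of the lemmas

**Proof of Lemma 4.1.** In this proof, $\langle\cdot\rangle_y$ denotes the weighted average over tuples. Adding a vector $a$ to $y$ multiplies each normalized weight by a factor between $e^{-2N\lambda\|a\|_\infty}$ and $e^{2N\lambda\|a\|_\infty}$.

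First we separate the field from the points. Let $u_j'$ be independent copies of the $u_j$. Define $h^t$ by replacing, independently for each $j$ with probability $t$, the summand $(\operatorname{sgn}(u_i\cdot u_j))_i$ by $(\operatorname{sgn}(u_i\cdot u_j'))_i$. Let $h^\circ$ be $h^t$ without summand $1$. Let $a$ and $a'$ be the two versions of that summand, each divided by $\sqrt m$. By symmetry,

$$\frac{\mathrm d}{\mathrm dt}\mathbb E\Psi(h^t)=m\,\mathbb E[\Psi(h^\circ+a')-\Psi(h^\circ+a)].$$

Let $E$ be the set of tuples that contain stock $1$, and let $\Psi^-$ be the average restricted to the other tuples. Exchanging $u_1$ and $u_1'$ shows that $\mathbb E\Psi^-(h^\circ+a')=\mathbb E\Psi^-(h^\circ+a)$.

Moreover, $\Psi-\Psi^-=\langle(f-\Psi^-)\mathbf 1_E\rangle$. By the bound on the weights, its values at $h^\circ+a$ and $h^\circ+a'$ differ by at most $C\lambda m^{-1/2}\langle\mathbf 1_E\rangle_{h^t}$. Exchangeability of the stocks gives $\mathbb E\langle\mathbf 1_E\rangle_{h^t}\le N/m$. Therefore

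$$|\mathbb E\Psi(h^1)-\mathbb E\Psi(h)|\le C\lambda/\sqrt m .$$

Given the points, $h^1$ is a normalized sum of $m$ independent, centered vectors with entries $\pm1$. Their covariance is $\xi(R_{ij})$, because a random hyperplane separates $u_i$ and $u_j$ with probability $\arccos(R_{ij})/\pi$.

Replace the summands one at a time by Gaussian vectors with the same covariance. The third derivative of $\Psi$ in direction $a$ is at most $C\lambda^3\|a\|_\infty^3$ in absolute value. By Taylor's formula, the total error is at most $C\lambda^3(\ln m)^{3/2}/\sqrt m$, which tends to zero. ∎

**Proof of Lemma 4.2.** The class frequencies are the sampling probabilities, which are ordered as the degrees are. The $n+1$ largest converge in law to distinct positive values. The expected sum of squared errors of the empirical frequencies from $N$ replicas is at most $1/N$. The claim follows. ∎

**Proof of Lemma 4.3.** (i) Put $D(r)=\varphi(r)/(1-r)$. Direct calculation gives

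$$\frac{\beta(r)^2}{D(r)^2}=\min\Big\{\frac{r^2}{1-r^2},1\Big\},\qquad(\ln D)'=\frac{2r-1}{2r(1-r^2)},\qquad(\ln|\varphi'|)'=\frac{3(2r^2-1)}{2r(1+2r^2)(1-r^2)} .$$

The function $\beta(\cdot)$ increases on $(0,q_0]$ by its definition, and equals $D$ on $[q_0,1)$. It is therefore continuous and increasing, with limits $0$ and $\infty$. The right side of (4) is increasing, with left limit $(1+2q^2)/(2q(1+q))<1$ at $q$. So $\mu_q$ is well defined.

Let $G$ be the distribution function of $\mu_q$, and put $T(r)=\beta^2\xi'(r)-\int_0^r\hat G^{-2}$. With $q_-=\min\{q,q_0\}$, there are three ranges.

- On $[0,q_-]$, we have $\hat G^{-2}=\beta^2\xi'(q_-)/q_-$. For $q>q_0$ this uses $\xi'(q_0)=q_0\xi''(q_0)$. Since $\xi'(r)/r$ decreases on $(0,q_0]$, we get $T\ge0$ and $T(q_-)=0$.
- On $[q_0,q]$, when $q>q_0$, we have $\hat G=\varphi/\beta$. Thus $T'=0$ and $T=0$.
- On $[q,1)$, we have $T'(r)=(\beta^2/D(r)^2-1)/(1-r)^2\le0$, because $\beta(q)\le\beta(r)\le D(r)$. Thus $T\le0$.

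For any competitor $\tilde\mu$ with distribution function $\tilde G$, convexity of $1/y$ gives

$$\mathcal P_{\beta^2\xi}(\tilde\mu)-\mathcal P_{\beta^2\xi}(\mu_q)\ge\frac12\int_0^1(\tilde G-G)\,T\,dr .$$

The integrand is nonnegative, since $G=0$ below $q_-$ and $G=1$ above $q$.

(ii) Write $L=\int_0^1\xi'G$ and $J=\int_0^1(1/\hat G-1/(1-r))$. The function $F$ is convex by (2). It lies below the parabola $b\mapsto(b^2L+J)/2$ and touches it at $b=\beta$. Hence $F'(\beta)=\beta L$, and $\beta F'-F=(\beta^2L-J)/2$.

For $q\le q_0$, we have $L=1-\xi(q)$ and $J=q/(1-q)+\ln(1-q)$. For $q>q_0$, integration by parts gives $L=\xi'(q_0)\hat G(q_0)+\int_{q_0}^1\xi''\hat G$. The identities for $\hat G$ above then give

$$\beta^2L-J=\beta^2\int_q^1\xi''(r)(1-r)\,dr-\ln(1-q).$$

In both cases, $\beta^2L-J=2\Lambda(q)$.

Convexity of $F$ makes $\Lambda$ nondecreasing. It is continuous, and it is analytic and nonconstant on each side of $q_0$, so it is strictly increasing. Its limits are $0$ and $\infty$.

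(iii) Take $q'<q$ and $\beta'=\beta(q')$, and let $H=\{u:|Y(u)/\sqrt d-F'(\beta')|\le\eta\}$. Apply (2) at parameters on both sides of $\beta'$. By Chernoff's bound and differentiability, $H$ carries at least half of $\int e^{\beta'\sqrt dY}d\sigma$ w.h.p. Therefore

$$\sigma(H)\ge\exp\big(-d(\Lambda(q')+\beta'\eta+o_P(1))\big).$$

For small $\eta$, this gives $m\,\sigma(H)\to\infty$, so $H$ contains a sample point w.h.p. Let $\eta\to0$ and $q'\to q$. The claim follows because the derivative of a differentiable convex function is continuous. ∎
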